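\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem,algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cp}{\pi_{\mathrm{cp}}}
\newcommand{\Vm}{V_{\max}}
\newcommand{\Reg}{\overline{\mathrm{Reg}}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\title{Beyond Compatible Actors: A Sharp Best-of-$m$ Threshold\\ for Offline Policy Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study offline reinforcement learning (RL) with a standalone actor class and a pessimistic critic. \citet{li2026} showed that actor updates computed on the data distribution can suffer constant regret, because one parameter must serve all states. They avoided this \emph{contextual coupling} by assuming that the actor is compatible with the critic. We remove that assumption and determine what its removal costs at decision time, when the actor proposes $m$ actions and the critic selects one. If the data cover the comparator's states with density ratio $C$, the optimal normalized regret of such updates is exactly $(1-1/C)^m$ for $m\le C$ and $\frac{C-1}{m}(1-\frac1m)^{m-1}$ for $m\ge C$. Any no-regret learner attains it when trained on a pass@$k$-type payoff, so the guarantee extends to deterministic and implicit generative policies. The same constant gives a sharp computational threshold. Let $m_0=\frac{C-1}{e(1-\gamma)\varepsilon}$, where $\varepsilon$ is a small normalized accuracy. For state-aggregated actors, $m_0+1$ candidates suffice in polynomial time. With $(1-\varepsilon)m_0$ candidates the problem is NP-hard, even when the MDP is known and a single actor in the class is optimal.
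\end{abstract}

\section{Introduction}\label{sec:intro}

Pessimism lets an offline RL algorithm compete with any policy that its data cover. Statistically, the policy class causes little trouble: one evaluates every member pessimistically and keeps the best \citep{xie2021}. Efficient algorithms replace this search by an actor-critic loop, whose analysis needs the actor to have low regret on the states visited by the comparator. That state distribution is unknown. State-wise mirror descent solves the problem by having low regret at every state, but then the actor is a function of the critics and must search the action space at each decision.

\citet{li2026} asked what can be done when the actor has its own parameters. They showed that updates computed on the data distribution can have constant regret even with exact critics, and named the obstruction \emph{contextual coupling}. Their positive results assume \emph{compatible function approximation}, meaning that the critic's advantages are nearly linear in the actor's score $\nabla\log\pi_\theta$. Any violation leaves a bias that neither data nor computation reduces. This leaves three questions. Can one compete with an arbitrary actor class without compatibility? Can one treat deterministic and implicit generative policies, which have no usable score? (They pose this as an open problem.) And is contextual coupling a defect of certain update rules, or a barrier for all efficient algorithms?

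We answer these questions by counting a resource that is widely used in practice \citep{fujimoto2019,ghasemipour2021,hansen2023,lin2026}: the number $m$ of actions that the actor proposes to the critic at each decision. Let $C$ bound the density ratio between the comparator's states and the data. All of our results are governed by the function
\begin{equation}\label{eq:rho}
\rho(C,m)=\begin{cases}\left(1-\frac1C\right)^m,& m\le C,\\[3pt] \frac{C-1}{m}\left(1-\frac1m\right)^{m-1},& m\ge C.\end{cases}
\end{equation}
We make three contributions.

\begin{itemize}[leftmargin=*]
\item \textbf{A sharp computational threshold.} In Section~\ref{sec:threshold}, we show that polynomial-time algorithms need $(1+o(1))\frac{C-1}{e(1-\gamma)\varepsilon}$ candidates for normalized accuracy $\varepsilon\to0$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, and that this many suffice. With unlimited computation one candidate suffices. The coverage coefficient, usually a measure of sample size, thus also determines the computation needed at decision time.

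\item \textbf{Hardness beyond local updates.} In Section~\ref{sec:hardness}, we prove three lower bounds with the constant $\rho(C,m)$. The first is for updates on the data distribution. The second is for all polynomial-time algorithms, even those given the MDP. The third is an oracle lower bound that allows the deployed policy to be an arbitrary program.

\item \textbf{An optimal update without compatibility.} In Section~\ref{sec:algorithm}, we turn any no-regret learner on the \emph{data} states into an actor with regret $\rho(C,m)+o(1)$ on the \emph{comparator's} states. The reduction uses no likelihoods and no logged actions, and it does not depend on the size of the action space. It is oracle-efficient for Lipschitz-parameterized deterministic and generative policies.
\end{itemize}

\section{Preliminary}\label{sec:prelim}

\paragraph{Markov Decision Processes.}
An MDP $(\cS,\cA,P,R,\gamma,d_0)$ has rewards in $[0,1]$, discount $\gamma\in[0,1)$ and initial distribution $d_0$. Put $\Vm=1/(1-\gamma)$. We write $J(\pi)$ for the expected discounted return, $Q^\pi$ for the action-value function, and $d^\pi$ for the normalized discounted occupancy of states or of state-action pairs. For $f:\cS\times\cA\to\RR$, let $f(s,\pi)=\EE_{a\sim\pi(\cdot|s)}f(s,a)$ and $(\cT^\pi f)(s,a)=R(s,a)+\gamma\EE_{s'\sim P(\cdot|s,a)}f(s',\pi)$. In Section~\ref{sec:algorithm}, $\cS$ and $\cA$ may be arbitrary measurable spaces, and all functions are assumed measurable.

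\paragraph{Offline RL.}
The actor class $\Pi$ is a set of Markov policies, which we call \emph{heads}. We compete with a head $\cp\in\Pi$ that need not be optimal. The actor receives i.i.d.\ states from a distribution $d^D$, independent of the data and randomness used by the critic.

\begin{assumption}[State Coverage]\label{ass:cover}
$d^{\cp}\le C\,d^D$ as measures on $\cS$.
\end{assumption}

\citet{li2026} impose the stronger condition that this inequality holds on $\cS\times\cA$. We model the critic by their oracle, and refer to their Appendix~B.1 for implementations.

\begin{assumption}[Pessimistic Oracle]\label{ass:oracle}
Given any Markov policy $\pi$, the oracle returns $f:\cS\times\cA\to[0,\Vm]$ such that $\EE_{s\sim d_0}f(s,\pi)-J(\pi)\le\epsilon_r/(1-\gamma)$ and $\EE_{d^{\cp}}[\cT^\pi f-f]\le\epsilon_b$.
\end{assumption}

Whatever action coverage the critic needs is reflected in $\epsilon_b$. Suppose an algorithm submits policies $(\pi_k)_{k\in I}$ and receives critics $(f_k)_{k\in I}$. Let $\hat\pi$ draw one $\pi_k$ uniformly at the start of the episode. By Lemma~\ref{lem:pdl},
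\begin{equation}\label{eq:regret}
J(\cp)-J(\hat\pi)\le\frac{\Reg+\epsilon_r+\epsilon_b}{1-\gamma},\qquad
\Reg:=\frac1{|I|}\sum_{k\in I}\EE_{s\sim d^{\cp}}\bigl[f_k(s,\cp)-f_k(s,\pi_k)\bigr].
\end{equation}

\paragraph{Math notation.}
We write $[m]=\{1,\dots,m\}$, $x_+=\max\{x,0\}$ and $0^0=1$. For a distribution $q$ on $\Pi$, $q(\cdot|s)$ is the law of the action proposed at $s$ by a head drawn from $q$.

\section{Candidate Policies and the Threshold}\label{sec:threshold}

\begin{definition}[$m$-Candidate Policy]\label{def:candidate}
An $m$-candidate policy over $\Pi$ draws, before the episode and from any joint distribution, $m$ heads for each time step. At each step these heads propose one action each at the current state, and a \emph{selector} plays one of the proposals. The selector may be randomized and may depend on the history and on all of the heads.
\end{definition}

A standalone actor, or a mixture of standalone actors, is a $1$-candidate policy. Best-of-$m$ reranking by a critic is an $m$-candidate policy.

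To state a threshold that involves no oracles, we use a class on which supervised learning is easy. An \emph{explicit problem} consists of tables for a finite MDP, a distribution $d^D$, and an observation map $o$ on $\cS$. Its actor class $\Pi_o$ contains all deterministic policies that depend on $s$ only through $o(s)$. We say that \emph{$m$ candidates suffice} if some randomized polynomial-time algorithm, given any explicit problem with discount $\gamma$, outputs an efficiently executable $m$-candidate policy $\hat\pi$ with
\[
J(\cp)-\EE J(\hat\pi)\le\varepsilon\Vm\quad\text{for every $\cp\in\Pi_o$ that satisfies Assumption~\ref{ass:cover}.}
\]

\begin{theorem}[Sharp Threshold]\label{thm:threshold}
Fix rationals $C>1$ and $\gamma,\varepsilon\in(0,1)$, and put
\[
m_0=\frac{C-1}{e(1-\gamma)\varepsilon},\qquad C'=C+\frac{C-1}{\gamma}.
\]
Assume $\varepsilon$ is small enough that $(1-\varepsilon)m_0\ge\lceil C'\rceil$.
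\begin{enumerate}[label=(\roman*),leftmargin=*]
\item If $m\ge m_0+1$, then $m$ candidates suffice.
\item If $m\le(1-\varepsilon)m_0$, then $m$ candidates do not suffice, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{enumerate}
\end{theorem}

The threshold does not depend on the numbers of states, actions or observations. Appendix~\ref{app:threshold} derives it from Theorems~\ref{thm:np} and~\ref{thm:upper} below. The algorithm behind part~(i) uses the MDP only to compute critics, and it applies to general actor classes.

\section{Hardness of Contextual Coupling}\label{sec:hardness}

\paragraph{Updates on the data distribution.}
Call an algorithm \emph{blind} if it may use $\Pi$, $d^D$ and the critics, but has no other access to the MDP. This includes the local updates of \citet{li2026}, for which they prove regret $\Omega(1)$ with one candidate. We obtain the exact constant for every $C$ and $m$.

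\begin{proposition}[Blind Algorithms]\label{prop:blind}
For every $C>1$ and integers $M\ge m\ge1$, there are $M$ contextual bandits with common rewards, actor class and data, each with a comparator whose state-action density ratio is at most $C$, such that the following holds. Every blind algorithm whose iterates are $m$-candidate policies has $\EE\,\Reg\ge(1-m/M)\rho(C,m)\Vm$ on one of them, even with exact critics and any number of rounds.
\end{proposition}

\paragraph{All efficient algorithms.}
An algorithm that knows $d_0$, or estimates on-policy distributions, escapes Proposition~\ref{prop:blind}. The next result shows that in the worst case such information does not help.

\begin{theorem}[NP-Hardness]\label{thm:np}
Fix rationals $C>1$, $\gamma\in(0,1)$ and $\delta>0$, and an integer $m\ge C'=C+(C-1)/\gamma$. Put $\rho=\rho(C,m)$. It is NP-hard to distinguish explicit problems of the following two kinds.
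\begin{itemize}[leftmargin=*]
\item \textsc{Yes}: some $\cp\in\Pi_o$ satisfies Assumption~\ref{ass:cover} and has $J(\cp)=\Vm$.
\item \textsc{No}: every $m$-candidate policy has $J(\pi)\le\bigl(1-\frac{\rho}{1-\gamma+\gamma\rho}+\delta\bigr)\Vm$.
\end{itemize}
The same gap holds for a variant with merged actions, in which the \textsc{Yes} comparator has state-action density ratio at most $C'$.
\end{theorem}

Since $C'-1=(1+1/\gamma)(C-1)$, strengthening state coverage to state-action coverage reduces the required number of candidates by a factor of at most about $1+1/\gamma$.

The reduction is from Label Cover. From time to time the agent commits to a hash of the label of one vertex. It must then reproduce that hash from the label of a random neighbor, or lose all future reward. A hash with $m$ values costs only a factor $m$ in coverage on these rare states, however large the alphabet is. Without a good labeling, the $m$ candidates do no better than $m$ independent guesses.

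\paragraph{Arbitrary deployed programs.}
Theorem~\ref{thm:np} concerns policies of a particular form, since an explicit MDP can always be solved by a lookup table. When states are accessible only through the function classes, the restriction on form can be dropped.

\begin{theorem}[Oracle Lower Bound]\label{thm:oracle}
Let $1<C\le m\le N$ with $m,N$ integers, let $M\ge2$, and let $\epsilon_0\in(0,1]$. There is a family of two-step problems with terminal rewards in $\{0,1\}$ and a common class of $M^2$ heads, with the following properties.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item In each problem, one head satisfies Assumption~\ref{ass:cover} and always earns reward $1$. With high probability it is identified by $O(m^2\log M/(C-1))$ offline transitions.
\item Suppose an algorithm makes at most $N$ calls to an optimization oracle and an $\epsilon_0$-accurate critic oracle, as defined in Appendix~\ref{app:oracle}. Suppose it then deploys any program that evaluates or plays at most $m$ distinct actions at the second step. Then on some problem its expected reward is at most $1-\rho(C,m)+4N^2/(\epsilon_0M)$.
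\end{enumerate}
\end{theorem}

For fixed $\epsilon_0$, improving on $\rho(C,m)$ by any constant therefore takes $\Omega(|\Pi|^{1/4})$ training calls, although the sample complexity is logarithmic in $|\Pi|$. The three lower bounds are proved in Appendix~\ref{app:hardness}.

\section{Constructing the Optimal Update}\label{sec:algorithm}

Coverage transfers the expectation of a \emph{nonnegative} function from $d^D$ to $d^{\cp}$. As \citet{li2026} observe, the difficulty is that the integrand in Eq.~\eqref{eq:regret} has both signs. We replace it by its positive part and let an online learner \emph{maximize} that positive part on the data. The learner then scores about as well as the comparator. But the learner's own score is small, because one more draw from a distribution rarely beats the best of $m$ earlier draws. Hence the comparator's score is small too.

\subsection{Best-of-$m$ Policy Update}

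The following inequality makes the last step exact. Put $p=1/\max\{C,m\}$, so that
\begin{equation}\label{eq:tau}
\rho(C,m)=(C-1)\,p\,(1-p)^{m-1},\qquad\text{and define}\qquad \tau(C,m)=(1-p)^{m-1}\bigl(1-(m+1)p\bigr).
\end{equation}

\begin{lemma}[Self-Comparison]\label{lem:self}
Let $X_0,\dots,X_m$ be i.i.d.\ in $[0,1]$, let $b=\EE\max_{i\in[m]}X_i$, and let $C\ge1$. With $\tau=\tau(C,m)$,
\[
\tau+C\,\EE(X_0-b-\tau)_+\le\rho(C,m).
\]
Moreover, $\EE(X_0-\max_{i\in[m]}X_i)_+\le1/(m+1)$.
\end{lemma}

The left side of the first inequality is the dual form of conditional value-at-risk \citep{rockafellar2000}, which \citet{li2026} apply to the compatibility residual. The second inequality is the exchangeability argument behind stable lotteries \citep{cheng2020,cai2026}.

One more difficulty remains. The pessimistic critic is computed after the policy is fixed, so the policy cannot simply select the candidate that the critic likes best. Algorithm~\ref{alg:bmpu} therefore freezes the proposal distribution for $K$ rounds and runs state-wise mirror descent over the $m$ candidates. Its step size is $\eta=\sqrt{8\log m/K}/\Vm$.

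\begin{algorithm}[t]
\caption{Best-of-$m$ Policy Update (BMPU)}\label{alg:bmpu}
\begin{algorithmic}
\STATE {\bfseries Input:} integers $m,T,K,n$, offset $\tau\ge-1$, base learner over $\Pi$
\FOR{$t=1,\dots,T$}
\STATE Receive a distribution $q_t$ on $\Pi$ from the base learner
\FOR{$k=1,\dots,K$}
\STATE {\bfseries Selector:} at any state $s$, let $\pi_{t,k}$ draw $a_1,\dots,a_m$ i.i.d.\ from $q_t(\cdot|s)$ and play $a_i$ with probability proportional to $\exp\bigl(\eta\sum_{j<k}f_{t,j}(s,a_i)\bigr)$
\STATE {\bfseries Critic:} obtain $f_{t,k}$ by calling the oracle on $\pi_{t,k}$
\ENDFOR
\STATE Put $\bar f_t=\frac1{K\Vm}\sum_{k}f_{t,k}$, and take a fresh state $s_t\sim d^D$
\STATE Let $\hat b_t$ be the mean of $n$ independent copies of $\max_{i\in[m]}\bar f_t(s_t,a_i)$, with $a_i$ i.i.d.\ from $q_t(\cdot|s_t)$
\STATE {\bfseries Actor:} send $s_t$ and the payoff $g_t(a)=\bigl(\bar f_t(s_t,a)-\hat b_t-\tau\bigr)_+$ to the base learner
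\ENDFOR
\STATE {\bfseries Output:} the uniform mixture $\hat\pi$ of all $\pi_{t,k}$
\end{algorithmic}
\end{algorithm}

\paragraph{Guarantee.}
The payoffs lie in $[0,2]$. Write $g_t(\pi)=\EE_{a\sim\pi(\cdot|s_t)}g_t(a)$, and define $g_t(q_t)$ in the same way. The base learner faces an ordinary full-information problem on observed states, with no distribution shift. We allow it to be only approximately optimal.

\begin{assumption}[Base Learner]\label{ass:base}
For some $\alpha\ge1$ and $B_T\ge0$, every $\pi\in\Pi$ satisfies $\EE\sum_{t=1}^Tg_t(\pi)\le\alpha\,\EE\sum_{t=1}^Tg_t(q_t)+B_T$.
\end{assumption}

\begin{theorem}[Main Theorem for BMPU]\label{thm:upper}
Under Assumptions~\ref{ass:cover}--\ref{ass:base}, Algorithm~\ref{alg:bmpu} with $\tau=\tau(\alpha C,m)$ satisfies
\[
\frac{\EE\,\Reg}{\Vm}\le\rho(\alpha C,m)+\frac{CB_T}{T}+\sqrt{\frac{\log m}{2K}}+\frac{\alpha C}{4\sqrt n}.
\]
With $\tau=0$ and $n=1$, which requires no knowledge of $C$ or $\alpha$, it satisfies
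\[
\frac{\EE\,\Reg}{\Vm}\le\frac{\alpha C}{m+1}+\frac{CB_T}{T}+\sqrt{\frac{\log m}{2K}}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:algorithm}, and Eq.~\eqref{eq:regret} converts both bounds into suboptimality bounds. No term measures compatibility. The second bound holds for all comparators at once, each with its own $C$. An approximation factor $\alpha$ multiplies the number of candidates needed, but leaves no irreducible bias.

\paragraph{Relation to pass@$k$ training.}
For a fixed score $f$ and a differentiable distribution $q_\theta$ on finitely many actions, the likelihood-ratio formula and symmetry give
\[
\nabla_\theta\,\EE\max_{0\le i\le m}f(a_i)=(m+1)\,\EE\Bigl[\bigl(f(a_0)-\max_{i\in[m]}f(a_i)\bigr)_+\nabla_\theta\log q_\theta(a_0)\Bigr].
\]
So for $\tau=0$ and $n=1$, our payoff is the leave-one-out reward used to optimize pass@$(m+1)$ in language models \citep{tang2025,walder2025}. Theorem~\ref{thm:upper} shows that this reward also protects against an unknown shift of the state distribution.

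\subsection{Deterministic and Implicit Generative Policies}

Standard online learners satisfy Assumption~\ref{ass:base}.

\begin{proposition}[Base Learners]\label{prop:base}\leavevmode
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item For finite $\Pi$ and any $\xi\in(0,1]$, exponential weights has $\alpha=1+\xi$ and $B_T=2\log|\Pi|/\xi$. It runs in polynomial time on $\Pi_o$.
\item Let $\Pi=\{\pi_\theta:\theta\in\Theta\}$, where $\Theta\subset\RR^d$ is compact with $\ell_\infty$-diameter $D$. Suppose that one of the following holds, with Lipschitz constants taken in $\theta$ for the $\ell_1$ norm:
\begin{itemize}
\item $\pi_\theta$ plays $G_\theta(s,z)$ for noise $z$ with a fixed law, and $f(s,G_\theta(s,z))/\Vm$ is $L$-Lipschitz for all $s$, $z$ and critics $f$;
\item $\log\pi_\theta(a|s)$ is $(L/2)$-Lipschitz for all $s$ and $a$.
\end{itemize}
Then follow-the-perturbed-leader has $\alpha=1$ and $B_T=O(LDd^{3/2}\sqrt T)$. Drawing a head takes one maximization over $\Theta$ of the past payoffs plus a random linear term.
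\end{enumerate}
\end{proposition}

Part~(i) and Theorem~\ref{thm:upper} give a blind algorithm whose regret approaches $\rho(C,m)\Vm$ on every finite class. Proposition~\ref{prop:blind} is therefore tight for all $C$ and $m$. In particular, the exact price of contextual coupling for a standalone actor is $(1-1/C)\Vm$.

The first case of part~(ii) covers deterministic policies, for which $z$ is absent. It also covers flow and diffusion samplers that meet the Lipschitz condition, with $z$ collecting all of the sampler's noise. The second case covers the smooth classes of \citet{li2026} on bounded parameter sets. In both cases, $T$ actor states give
\[
J(\cp)-\EE J(\hat\pi)\le\frac{\epsilon_r+\epsilon_b}{1-\gamma}+\frac{\Vm}{1-\gamma}\left(\frac{C}{m+1}+O\Bigl(\frac{CLDd^{3/2}}{\sqrt T}\Bigr)+\sqrt{\frac{\log m}{2K}}\right).
\]
The class only has to contain the comparator. It need not contain greedy policies, softmax policies or the behavior policy.

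\paragraph{Deployment.}
Heads are drawn independently of the state, so they can be drawn in advance. Doing so for the first $\lceil\log(1/\delta)/(1-\gamma)\rceil$ steps, and reusing heads afterwards, costs at most $\delta\Vm$. A decision then evaluates $m$ heads and scores their proposals with one summed critic. No optimization takes place at decision time.

\section{Conclusion}

Contextual coupling is a barrier for all efficient algorithms, and selection among a few proposed actions overcomes it without compatibility. The function $\rho(C,m)$ gives the exact tradeoff for actor regret. It also locates the threshold for polynomial-time policy optimization, including its leading constant.

Three limitations remain. First, we call the critic oracle on $m$-candidate policies, so completeness conditions used to implement it must hold for these policies and not just for $\Pi$. Second, for nonconvex classes the base learner uses an optimization oracle, whereas the compatible updates of \citet{li2026} are convex programs. Third, under state-action coverage we determine the computational threshold only up to the factor $1+1/\gamma$.

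\begin{thebibliography}{99}\small
\bibitem[Arora et~al.(1998)]{arora1998} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{Journal of the ACM}, 1998.
\bibitem[Bagnell et~al.(2003)]{bagnell2003} J.~A. Bagnell, S.~Kakade, A.~Ng, and J.~Schneider. Policy search by dynamic programming. \emph{NeurIPS}, 2003.
\bibitem[Cai and Zheng(2026)]{cai2026} Y.~Cai and W.~Zheng. Asymptotic universal alignment: A new alignment framework via test-time scaling. arXiv:2601.08777, 2026.
\bibitem[Cesa-Bianchi and Lugosi(2006)]{cbl2006} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem[Cheng et~al.(2022)]{cheng2022} C.-A. Cheng, T.~Xie, N.~Jiang, and A.~Agarwal. Adversarially trained actor critic for offline reinforcement learning. \emph{ICML}, 2022.
\bibitem[Cheng et~al.(2020)]{cheng2020} Y.~Cheng, Z.~Jiang, K.~Munagala, and K.~Wang. Group fairness in committee selection. \emph{ACM Transactions on Economics and Computation}, 2020.
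\bibitem[Di et~al.(2025)]{di2025} Q.~Di, K.~Ji, X.~Li, H.~Zhao, and Q.~Gu. Best-of-Majority: Minimax-optimal strategy for pass@$k$ inference scaling. arXiv:2510.03199, 2025.
\bibitem[Feige(1998)]{feige1998} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{Journal of the ACM}, 1998.
\bibitem[Foster et~al.(2025)]{foster2025} D.~J. Foster, Z.~Mhammedi, and D.~Rohatgi. Is a good foundation necessary for efficient reinforcement learning? The computational role of the base model in exploration. \emph{COLT}, 2025.
\bibitem[Fujimoto et~al.(2019)]{fujimoto2019} S.~Fujimoto, D.~Meger, and D.~Precup. Off-policy deep reinforcement learning without exploration. \emph{ICML}, 2019.
\bibitem[Ghasemipour et~al.(2021)]{ghasemipour2021} S.~K.~S. Ghasemipour, D.~Schuurmans, and S.~S. Gu. EMaQ: Expected-max Q-learning operator for simple yet effective offline and online RL. \emph{ICML}, 2021.
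\bibitem[Hansen-Estruch et~al.(2023)]{hansen2023} P.~Hansen-Estruch, I.~Kostrikov, M.~Janner, J.~G. Kuba, and S.~Levine. IDQL: Implicit Q-learning as an actor-critic method with diffusion policies. arXiv:2304.10573, 2023.
\bibitem[Hazan and Koren(2016)]{hazan2016} E.~Hazan and T.~Koren. The computational power of optimization in online learning. \emph{STOC}, 2016.
\bibitem[Huang et~al.(2025)]{huang2025} A.~Huang, A.~Block, Q.~Liu, N.~Jiang, A.~Krishnamurthy, and D.~J. Foster. Is Best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. \emph{ICML}, 2025.
\bibitem[Jain et~al.(2024)]{jain2024} A.~Jain, N.~Kosaka, X.~Li, K.-M. Kim, E.~B{\i}y{\i}k, and J.~J. Lim. Mitigating suboptimality of deterministic policy gradients in complex Q-functions. arXiv preprint, 2024.
\bibitem[Kakade and Langford(2002)]{kakade2002} S.~Kakade and J.~Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
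\bibitem[Karimi and Tan(2025)]{karimi2025} S.~Karimi and X.~Tan. Computational hardness of reinforcement learning with partial $q^\pi$-realizability. arXiv:2510.21888, 2025.
\bibitem[Li et~al.(2026)]{li2026} X.~Li, Y.~Zhang, and N.~Jiang. Beyond state-wise mirror descent: Offline policy optimization with parametric policies. arXiv:2602.23811, 2026.
\bibitem[Lin et~al.(2026)]{lin2026} X.~Lin, Y.~Shan, J.~Duan, et~al. Decoupling policy extraction for offline reinforcement learning. arXiv:2608.20909, 2026.
\bibitem[Littman(1994)]{littman1994} M.~L. Littman. Memoryless policies: Theoretical limitations and practical results. \emph{Simulation of Adaptive Behavior}, 1994.
\bibitem[Lusena et~al.(2001)]{lusena2001} C.~Lusena, J.~Goldsmith, and M.~Mundhenk. Nonapproximability results for partially observable Markov decision processes. \emph{JAIR}, 2001.
\bibitem[Raz(1998)]{raz1998} R.~Raz. A parallel repetition theorem. \emph{SIAM Journal on Computing}, 1998.
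\bibitem[Rockafellar and Uryasev(2000)]{rockafellar2000} R.~T. Rockafellar and S.~Uryasev. Optimization of conditional value-at-risk. \emph{Journal of Risk}, 2000.
\bibitem[Suggala and Netrapalli(2020)]{suggala2020} A.~S. Suggala and P.~Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. \emph{ALT}, 2020.
\bibitem[Tang et~al.(2025)]{tang2025} Y.~Tang, K.~Zheng, G.~Synnaeve, and R.~Munos. Optimizing language models for inference time objectives using reinforcement learning. \emph{ICML}, 2025.
\bibitem[Walder and Karkhanis(2025)]{walder2025} C.~Walder and D.~Karkhanis. Pass@K policy optimization: Solving harder reinforcement learning problems. arXiv:2505.15201, 2025.
\bibitem[Xie et~al.(2021)]{xie2021} T.~Xie, C.-A. Cheng, N.~Jiang, P.~Mineiro, and A.~Agarwal. Bellman-consistent pessimism for offline reinforcement learning. \emph{NeurIPS}, 2021.
\bibitem[Zanette et~al.(2021)]{zanette2021} A.~Zanette, M.~J. Wainwright, and E.~Brunskill. Provable benefits of actor-critic methods for offline reinforcement learning. \emph{NeurIPS}, 2021.
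\end{thebibliography}

\appendix

\section{Related Work}

Pessimistic actor-critic methods obtain low regret on the comparator's states by inducing the actor from the critics \citep{xie2021,zanette2021}, by assuming an oracle for that regret \citep{cheng2022}, or by assuming compatibility \citep{li2026}. Our framework and regret notion come from these works, and our inner loop is the update of \citet{xie2021} restricted to the candidates. Classical policy search meets the same mismatch. It pays either a policy-completeness error \citep{kakade2002} or a total-variation distance between state distributions \citep{bagnell2003}. The value $\rho(C,1)=1-1/C$ is the largest such distance that Assumption~\ref{ass:cover} allows.

Reranking an actor's proposals with a critic is common in offline RL \citep{fujimoto2019,ghasemipour2021,hansen2023,lin2026}. \citet{jain2024} train successive actors to improve on the best earlier proposal, which resembles our payoff. In the theory of inference-time alignment, the number of samples is governed by how well a fixed base model covers good \emph{actions} \citep{huang2025,di2025}, and \citet{foster2025} show a computational advantage of inference-time sampling in that setting. Here the proposals are learned, and their number is governed by the coverage of \emph{states}.

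The closest idea to our upper bound comes from social choice. \citet{cheng2020} use exchangeability to construct random committees that few voters would abandon for another alternative. \citet{cai2026} show that self-play yields a model whose $k$ samples have win rate $k/(k+1)$ against any single response. The $1/(m+1)$ part of Theorem~\ref{thm:upper} uses this idea, with states in the role of voters. We add the transfer across state distributions, the treatment of critics that respond to the policy, the optimal constant $\rho(C,m)$, and the matching hardness results.

Optimizing a single memoryless policy is known to be hard, even approximately \citep{littman1994,lusena2001}, and \citet{karimi2025} give related results with linear values. Theorem~\ref{thm:np} controls the coverage and allows many candidates with an unrestricted selector. Its hashing gadget is a version of the partition systems of \citet{feige1998}. Theorem~\ref{thm:oracle} is in the spirit of the optimization-oracle lower bounds of \citet{hazan2016}.

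\section{Omitted Details for Section~\ref{sec:threshold}}\label{app:threshold}

\begin{proof}[Proof of Theorem~\ref{thm:threshold}]
For $m\ge2$ we have $(1-1/m)^m<1/e<(1-1/m)^{m-1}$. Hence, for integers $m\ge C>1$,
\begin{equation}\label{eq:rho-bounds}
\frac{C-1}{em}<\rho(C,m)<\frac{C-1}{e(m-1)}.
\end{equation}

(i) Here $m>m_0\ge C$, so Eq.~\eqref{eq:rho-bounds} gives $\rho(C,m)<(1-\gamma)\varepsilon$. Run Algorithm~\ref{alg:bmpu} with the learner of Proposition~\ref{prop:base}(i). The table of $\pi_{t,k}$ is a sum over $|\cA|^m$ tuples, and $m$ is constant. We can therefore compute $Q^{\pi_{t,k}}$ to any fixed uniform accuracy $\epsilon_0$ in polynomial time. After clipping to $[0,\Vm]$, this satisfies Assumption~\ref{ass:oracle} with $\epsilon_r\le\epsilon_0$ and $\epsilon_b\le2\epsilon_0$. By Theorem~\ref{thm:upper} and Eq.~\eqref{eq:regret},
\[
\frac{J(\cp)-\EE J(\hat\pi)}{\Vm}\le3\epsilon_0+\frac1{1-\gamma}\left(\rho\bigl((1+\xi)C,m\bigr)+\frac{2C|\cS|\log|\cA|}{\xi T}+\sqrt{\frac{\log m}{2K}}+\frac{C}{2\sqrt n}\right).
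\]
Since $\rho$ is continuous in $C$, the right side is below $\varepsilon$ by a constant margin for suitable constants $\epsilon_0,\xi,K,n$ and $T=O(|\cS|\log|\cA|)$. The margin absorbs the error of implementing the random draws with polynomially many bits.

(ii) Extra candidates can be ignored, so it is enough to treat $m=\lfloor(1-\varepsilon)m_0\rfloor\ge C'$. By Eq.~\eqref{eq:rho-bounds}, $\rho=\rho(C,m)>(1-\gamma)\varepsilon/(1-\varepsilon)$. Thus $\rho/(1-\gamma+\gamma\rho)\ge\varepsilon+3\delta$ for some rational $\delta>0$. Suppose that $m$ candidates suffice, and run the algorithm on the instances of Theorem~\ref{thm:np}.

On a \textsc{Yes} instance, the loss $1-J(\hat\pi)/\Vm$ is nonnegative with mean at most $\varepsilon$. By Markov's inequality it is at most $\varepsilon+\delta$ with constant probability. On a \textsc{No} instance it is always at least $\varepsilon+2\delta$. Repeating the algorithm and estimating the returns by simulation distinguishes the two cases with bounded error, so $\mathrm{NP}\subseteq\mathrm{BPP}$.
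\end{proof}

\section{Omitted Details for Section~\ref{sec:hardness}}\label{app:hardness}

\subsection{Proof of Proposition~\ref{prop:blind}}

\paragraph{Construction.}
Let $\gamma=0$, $p=1/\max\{C,m\}$ and $\lambda=(C-1)p/(1-p)$. Then $\lambda\le1$, because $Cp\le1$. Also
\[
1-\lambda+\lambda/p=C,\qquad\lambda(1-p)^m=\rho(C,m).
\]
The states are $\star$ and the vectors $w\in\{0,1\}^M$. The actions are $0$ and $1$, and $R(s,a)=a$. Head $j\in[M]$ plays $w_j$ at $w$ and plays $1$ at $\star$. Let $\beta$ be the product Bernoulli$(p)$ law on $\{0,1\}^M$. In instance $j$, the comparator is head $j$, and
\[
d_0=(1-\lambda)\delta_\star+\lambda\,\beta(\cdot\mid w_j=1),\qquad d^D=\frac{1-\lambda}{C}\,\delta_\star+\frac{\lambda}{Cp}\,\beta.
\]
The logged action is always $1$.

\begin{proof}
We have $d_0\le Cd^D$, and the comparator plays $1$ on the support of $d_0$. So it has return $1$ and state-action density ratio at most $C$.

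The exact critic is $f(s,a)=a$ in every instance. If $j$ is uniform, the iterates of a blind algorithm are therefore independent of $j$. Fix an iterate and its $m$ heads. With probability at least $1-m/M$, head $j$ is not among them. In that case all candidates equal $0$ with probability at least $\lambda(1-p)^m$ under $d_0$. Averaging over the rounds and over $j$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:np}}

\paragraph{Construction.}
Take a Label Cover instance $(U,V,E,\Sigma,(\sigma_e))$ from Lemma~\ref{lem:lc}, with a soundness $\zeta$ to be chosen. Put
\[
\kappa=\frac{C-1}{m-1},\qquad\lambda=\frac{\kappa}{\gamma(1-\kappa)},\qquad\varphi=\Bigl(1-\frac1m\Bigr)^m.
\]
The condition $m\ge C'$ says that $\kappa\le\gamma/(1+\gamma)$, so $\lambda\le1$. We will use the identities $\kappa=\gamma\lambda/(1+\gamma\lambda)$ and $\kappa\varphi=\rho$.

The action set is $\Sigma$. Below, $h$ ranges over all maps $\Sigma\to[m]$ and $c$ ranges over $[m]$. There are four kinds of states.
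\begin{itemize}[leftmargin=*]
\item At the \emph{idle} state $\star$, every action earns $1$, and the next state is drawn from $d_0$.
\item A \emph{commit} state $(u,h)$, with $u\in U$, has observation $u$. Action $x$ earns $1$ and leads to $(e,h,h(x))$, where $e$ is a uniform edge at $u$.
\item A \emph{test} state $(e,h,c)$, with $e=(u,v)$, has observation $v$. Action $y$ \emph{passes} if $h(\sigma_e(y))=c$. A passing action earns $1$, and the next state is drawn from $d_0$. Any other action earns $0$ and leads to $\dagger$.
\item The state $\dagger$ is absorbing with reward $0$.
\end{itemize}
The states $\star$ and $\dagger$ have their own observations. The distribution $d_0$ is $\star$ with probability $1-\lambda$. Otherwise it is $(u,h)$, where $u$ is the endpoint in $U$ of a uniform edge and $h$ is uniform and independent of $u$.

Define a measure $\nu$ that equals $(1-\kappa)d_0$ on idle and commit states, gives mass $\kappa|E|^{-1}m^{-|\Sigma|}$ to each test state, and vanishes at $\dagger$. Its total mass is $1-\kappa+\kappa m=C$. Put $d^D=\nu/C$. Since $m$ and $|\Sigma|$ are constants, the problem can be built in polynomial time.

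\begin{proof}
\emph{1) Completeness.} Let the labeling $\theta$ satisfy every edge, and let $\cp$ play the label of the observed vertex. It passes every test, because $h(\sigma_e(\theta(v)))=h(\theta(u))$. So $J(\cp)=\Vm$.

Its occupancy on idle and commit states is a multiple $r\,d_0$. Each commit is followed by one test, so its test mass is $\gamma\lambda r$. Hence $r=1/(1+\gamma\lambda)=1-\kappa$, and the test mass is $\kappa$. At a test, $(e,h)$ is uniform and determines $c$. Therefore $d^{\cp}\le\nu=Cd^D$.

\emph{2) Soundness of one test.} Now suppose that no labeling satisfies more than a $\zeta$ fraction of the edges. Fix $m$ heads. They propose a nonempty set $\Lambda(v)$ of at most $m$ labels at each $v\in V$. For $e=(u,v)$, put $S_e=\sigma_e(\Lambda(v))$. With $e,e'$ independent uniform edges at $u$, define
\[
F_u(h,c)=\Pr_e\bigl[c\in h(S_e)\bigr],\qquad\chi_u=\Pr_{e,e'}\bigl[S_e\cap S_{e'}\ne\emptyset\bigr].
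\]
Suppose these heads are used at the test that follows $(u,h)$. Whatever action is played at $(u,h)$, the test is passed with probability at most $\max_cF_u(h,c)$.

We first claim that $\EE_u\chi_u\le m^2\zeta$. Label each $v$ by a uniform element of $\Lambda(v)$. Independently, label each $u$ by a uniform element of $S_{e'}$ for a uniform edge $e'$ at $u$. If $S_e$ meets $S_{e'}$, then $e$ is satisfied with probability at least $1/m^2$. The expected fraction of satisfied edges is thus at least $\EE_u\chi_u/m^2$, which proves the claim.

Next fix $u$ and $c$. Since $|S_e|\le m$, we have $\EE_hF_u(h,c)\le1-\varphi$. The events $c\in h(S_e)$ and $c\in h(S_{e'})$ are independent when the two sets are disjoint, so $\mathrm{Var}_hF_u(h,c)\le\chi_u$. Bounding the largest deviation over $c$ by the root of the sum of squared deviations, and using Jensen's inequality, we get
\[
\EE_{u,h}\max_cF_u(h,c)\le1-\varphi+\EE_u\sqrt{m\chi_u}\le1-\varphi',\qquad\varphi':=\varphi-\sqrt{m^3\zeta}.
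\]
We take $\zeta$ small enough that $\varphi'>0$.

\emph{3) Accumulating the loss.} Let $\Gamma$ be the infimum of $1-J(\pi)/\Vm$ over all $m$-candidate policies. Take any such policy and condition on all of its heads, which are independent of the environment. Whenever a state is about to be drawn from $d_0$, the continuation given the past is again an $m$-candidate policy. So a step that earns $1$ and then restarts from $d_0$ has normalized value at most $(1-\gamma)+\gamma(1-\Gamma)=1-\gamma\Gamma$. Applying step~2 to the heads of the second time step, and taking the supremum over policies, gives
\[
1-\Gamma\le(1-\lambda)(1-\gamma\Gamma)+\lambda\bigl[1-\gamma+\gamma(1-\varphi')(1-\gamma\Gamma)\bigr].
\]
Rearranging,
\[
\Gamma\ge\frac{\gamma\lambda\varphi'}{(1-\gamma)(1+\gamma\lambda)+\gamma^2\lambda\varphi'}=\frac{\kappa\varphi'}{1-\gamma+\gamma\kappa\varphi'}.
\]
As $\zeta\to0$, the right side tends to $\rho/(1-\gamma+\gamma\rho)$. A small constant $\zeta$ therefore gives the \textsc{No} case.

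\emph{4) State-action coverage.} Merge actions as follows. Replace action $x$ at $(u,h)$ by $h(x)\in[m]$, replace action $y$ at $(e,h,c)$ by $h(\sigma_e(y))\in[m]$, and keep one action at $\star$ and at $\dagger$. Each head now plays the image of its old action. This changes neither the transitions nor the values achievable with $m$ candidates.

Extend $\nu$ to state-action pairs. Give mass $\nu(s)$ to each of the $m$ actions at a commit state, to the passing action at a test state, and to the single action at $\star$. The result dominates the state-action occupancy of $\cp$ and does not depend on $\theta$. Its total mass is
\[
C+(m-1)(1-\kappa)\lambda=C+(m-1)\kappa/\gamma=C'.
\]
Normalizing it gives the required data distribution.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

\paragraph{Construction.}
Put $\lambda=(C-1)/(m-1)\le1$, and let $\beta$ be the product Bernoulli$(1/m)$ law on $\{0,1\}^M$. A problem is indexed by a secret $(i^*,j^*)\in[M]^2$. The first state $u$ is uniform on $[m]^M$, and the first action is some $x\in[m]$. With probability $1-\lambda$, the second state is $\star$. Otherwise it is a vector $w$, drawn from $\beta$ except that
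\[
w_{j^*}=\one\{x=u_{i^*}\}.
\]
The second action $y\in[M]$ earns $w_y$ at $w$ and earns $1$ at $\star$. The process then enters an absorbing state with no reward. Head $(i,j)$ plays $u_i$ and then $j$.

The data consist of any number of first-step transitions with uniform $x$, and of second-step states drawn from $\frac{1-\lambda}{C}\delta_\star+\frac{\lambda m}{C}\beta$. The distribution $d^D$ mixes the two steps and the absorbing state with their discounted weights.

\paragraph{Access model.}
Arrange the sampled vectors $u$ as the columns of a table $\mathsf U$, and the sampled vectors $w$ as the columns of a table $\mathsf W$. Each table has $M$ rows. The algorithm sees the logged first actions, the occurrences of $\star$, and which columns belong to the same transition. It may make two kinds of calls.
\begin{itemize}[leftmargin=*]
\item An \emph{optimization call} names one table and any strict total order on pairs (index, row). It returns the highest such pair in that table. One call can read any row. Two calls can maximize over $\Pi$ a sum of payoffs at the sampled states, where each payoff is any function of the action and its critic value. With random perturbations, two calls can also sample from the corresponding exponential weights.
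\item A \emph{critic call} submits a Markov policy, as an explicit program that touches at most $N$ coordinates of $w$. Reading a coordinate and playing it both count as touching it. The second-step critic is always the exact reward. Let $v_0(\pi)$ be the first-step value that $\pi$ would have if $w$ were drawn from $\beta$. The oracle returns the constant $v_0(\pi)$ as the first-step critic if this is uniformly within $\epsilon_0$ of $Q^\pi$, and returns $Q^\pi$ otherwise.
\end{itemize}
The deployed program may depend arbitrarily on the training transcript. It sees $u$ in full, has unlimited memory and time, and touches at most $m$ coordinates of $w$.

\begin{proof}
(i) Head $(i^*,j^*)$ always earns $1$. Its second state has law $(1-\lambda)\delta_\star+\lambda\beta(\cdot\mid w_{j^*}=1)$, which is at most $C$ times the data law. For every other pair $(i,j)$, the bits $\one\{x=u_i\}$ and $w_j$ of a logged transition are independent Bernoulli$(1/m)$ variables. Each transition therefore refutes that pair with probability at least $\lambda/m$. A union bound over the $M^2$ pairs gives the sample size.

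(ii) Draw the secret uniformly. Let $\mathsf W'$ be $\mathsf W$ with row $j^*$ replaced by fresh Bernoulli$(1/m)$ entries. Let $\mathsf U'$ be $\mathsf U$ with row $i^*$ replaced by fresh uniform entries. Using the same internal randomness, perform run~A on $(\mathsf U,\mathsf W')$ and run~B on $(\mathsf U',\mathsf W)$. In both runs, answer every critic call by $v_0$.

In each of these runs, all table entries are independent given the side information, and their law does not depend on the secret. So each transcript is independent of the secret. Except with probability $2N/M$, neither run ever receives row $i^*$ of its first table or row $j^*$ of its second. Deleting a row that is not returned does not change an answer. On this event, both transcripts therefore equal the transcript obtained with the two rows deleted.

For a submitted policy $\pi$, let $r_j(\pi)$ be the probability that it touches coordinate $j$ when $w\sim\beta$. Whether it touches $j$ does not depend on $w_j$. Hence $|Q^\pi(u,x)-v_0(\pi)|\le r_{j^*}(\pi)$ for all $(u,x)$. Also $\sum_jr_j(\pi)\le N$. By Markov's inequality, except with probability $N^2/(\epsilon_0M)$, every policy submitted in run~A has $r_{j^*}(\pi)\le\epsilon_0$.

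Outside these two exceptional events, induction on the calls shows that the real run has the same transcript as A and B. Indeed, its $\mathsf U$-calls are answered as in A, its $\mathsf W$-calls as in B, and its critic calls by $v_0$.

It remains to evaluate the program produced by run~A. Fix its randomness and the first state $u$. Consider the at most $m$ coordinates that it touches if every coordinate it reads is $0$. This set is independent of $j^*$, so it omits $j^*$ with probability at least $1-m/M$. In that case, with probability at least $\lambda(1-1/m)^m=\rho(C,m)$, the second state is a vector that vanishes on the set, and the reward is $0$. The expected loss of the real run is therefore at least
\[
\rho(C,m)-\frac mM-\frac{2N}{M}-\frac{N^2}{\epsilon_0M}\ge\rho(C,m)-\frac{4N^2}{\epsilon_0M}.\qedhere
\]
\end{proof}

\section{Omitted Details for Section~\ref{sec:algorithm}}\label{app:algorithm}

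\subsection{Proof of Lemma~\ref{lem:self}}

\begin{proof}
Put $\psi(x)=x(1-x)^m$. We first show that every event $A$ of probability $x$ satisfies
\begin{equation}\label{eq:event}
\EE[(X_0-b)\one_A]\le\psi(x).
\end{equation}
Let $r(y)=\Pr[X_0>y]$. Then $\EE[X_0\one_A]\le\int_0^1\min\{x,r(y)\}\,dy$ and $b=\int_0^1\bigl(1-(1-r(y))^m\bigr)dy$. So it is enough to show, for all $r\in[0,1]$, that
\[
\min\{x,r\}-x+x(1-r)^m\le\psi(x).
\]
For $r\ge x$, the left side is $x(1-r)^m\le\psi(x)$. On $[0,x]$ it is convex in $r$, with endpoint values $0$ and $\psi(x)$. This proves Eq.~\eqref{eq:event}.

Next we bound $\psi$ by its tangent at $p=1/\max\{C,m\}$. The tangent is $x\mapsto\tau x+\omega$, where $\tau=\psi'(p)$ is given by Eq.~\eqref{eq:tau} and $\omega=mp^2(1-p)^{m-1}$. On $[0,1)$,
\[
\psi''(x)=m(1-x)^{m-2}\bigl((m+1)x-2\bigr).
\]
Thus $\psi$ is concave on $[0,2/(m+1)]$ and convex on the rest of $[0,1]$. The concave part contains $p$, so the tangent dominates $\psi$ there. At $x=1$, the tangent equals $(1-p)^m(1-mp)\ge0=\psi(1)$. It therefore dominates $\psi$ at both ends of the convex part, and hence on all of $[0,1]$.

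Now take $A=\{X_0-b>\tau\}$, with probability $x$. Then $\EE(X_0-b-\tau)_+\le\psi(x)-\tau x\le\omega$. The first claim follows from
\[
\tau+C\omega-\rho(C,m)=(1-p)^{m-1}(1-mp)(1-Cp)=0.
\]
For the second claim, the $m+1$ variables $(X_i-\max_{j\ne i}X_j)_+$ have the same mean. At most one of them is positive, so their sum is at most $1$.
\end{proof}

Since $mp\le1$, we also have $\tau(C,m)\ge-p(1-p)^{m-1}\ge-1$, as Algorithm~\ref{alg:bmpu} requires.

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
Let $b_t(s)=\EE\max_{i\in[m]}\bar f_t(s,a_i)$, with $a_1,\dots,a_m$ i.i.d.\ from $q_t(\cdot|s)$. Let $\cH_t$ be the history just before $s_t$ is drawn. It determines $q_t$, $\bar f_t$ and $b_t$. Given $\cH_t$, the state $s_t$ has law $d^D$. Given $\cH_t$ and $s_t$, the estimate $\hat b_t$ has mean $b_t(s_t)$ and variance at most $1/(4n)$.

\emph{1) The selector matches the best candidate.} Fix the realized critics of epoch $t$, a state $s$, and a tuple $(a_1,\dots,a_m)$. The selection probabilities $w_k\in\Delta([m])$ are the exponential weights for the gains $f_{t,k}(s,a_i)/\Vm$. By Lemma~\ref{lem:hedge},
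\[
\max_i\bar f_t(s,a_i)-\frac1{K\Vm}\sum_{k=1}^K\sum_{i=1}^mw_k(i)f_{t,k}(s,a_i)\le\sqrt{\frac{\log m}{2K}}.
\]
All $K$ policies of the epoch draw the tuple from the same law. Integrating over that law, then over $s\sim d^{\cp}$, and averaging over $t$, we obtain
\begin{equation}\label{eq:step1}
\frac{\Reg}{\Vm}\le\sqrt{\frac{\log m}{2K}}+\frac1T\sum_{t=1}^T\EE_{s\sim d^{\cp}}\bigl[\bar f_t(s,\cp)-b_t(s)\bigr].
\end{equation}

\emph{2) Transfer to the data.} We use $x\le\tau+(x-\tau)_+$, then Assumption~\ref{ass:cover}, and then Jensen's inequality in $\hat b_t$:
\begin{align*}
\EE_{s\sim d^{\cp}}\bigl[\bar f_t(s,\cp)-b_t(s)\bigr]
&\le\tau+C\,\EE_{s\sim d^D,\,a\sim\cp(\cdot|s)}\bigl(\bar f_t(s,a)-b_t(s)-\tau\bigr)_+\\
&\le\tau+C\,\EE[g_t(\cp)\mid\cH_t].
\end{align*}
Only the law of the state is changed here, so no action coverage is needed. Substituting into Eq.~\eqref{eq:step1} and applying Assumption~\ref{ass:base} gives
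\begin{equation}\label{eq:step2}
\frac{\EE\,\Reg}{\Vm}\le\sqrt{\frac{\log m}{2K}}+\frac{CB_T}{T}+\frac1T\sum_{t=1}^T\bigl(\tau+\alpha C\,\EE g_t(q_t)\bigr).
\end{equation}

\emph{3) The learner's own payoff is small.} Condition on $\cH_t$ and $s_t$. Let $X_0=\bar f_t(s_t,a_0)$ for a fresh $a_0\sim q_t(\cdot|s_t)$, and write $b=b_t(s_t)$. Then
\[
\EE g_t(q_t)\le\EE(X_0-b-\tau)_++\EE(b-\hat b_t)_+,\qquad\EE(b-\hat b_t)_+=\tfrac12\EE|b-\hat b_t|\le\frac1{4\sqrt n}.
\]
Lemma~\ref{lem:self}, with $\alpha C$ in place of $C$, bounds each summand of Eq.~\eqref{eq:step2} by $\rho(\alpha C,m)+\alpha C/(4\sqrt n)$. This proves the first bound.

If $\tau=0$ and $n=1$, then $\hat b_t$ is the maximum of $m$ independent copies of $X_0$. The second part of Lemma~\ref{lem:self} gives $\EE g_t(q_t)\le1/(m+1)$, which proves the second bound.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:base}}

\begin{proof}
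(i) Let $q_t(\pi)\propto\exp\bigl(\frac\xi2\sum_{j<t}g_j(\pi)\bigr)$, with normalizer $Z_t$. Since $e^{\xi x}\le1+(e^\xi-1)x$ on $[0,1]$, every $\pi\in\Pi$ satisfies
\[
\frac\xi2\sum_{t=1}^Tg_t(\pi)-\log|\Pi|\le\log\frac{Z_{T+1}}{Z_1}\le\frac{e^\xi-1}{2}\sum_{t=1}^Tg_t(q_t).
\]
The bound follows from $e^\xi-1\le\xi(1+\xi)$. On $\Pi_o$, the payoff $g_j(\pi)$ depends only on the action that $\pi$ assigns to $o(s_j)$. Hence $q_t$ is a product of one softmax distribution per observation. The same factorization holds for the merged class in Theorem~\ref{thm:np}.

(ii) In the first case, draw fresh noise $z_t$ after receiving $g_t$, and put $\ell_t(\theta)=g_t(G_\theta(s_t,z_t))$. This function is $L$-Lipschitz, because averaging critics and taking a positive part preserve Lipschitz constants. Its mean over $z_t$ is $g_t(\pi_\theta)$.

In the second case, put $\ell_t(\theta)=g_t(\pi_\theta)$. We have $\pi_{\theta'}\ge e^{-L\|\theta-\theta'\|_1/2}\pi_\theta$ pointwise, so the total-variation distance between the two policies is at most $L\|\theta-\theta'\|_1/2$. Since $g_t\in[0,2]$, the function $\ell_t$ is again $L$-Lipschitz.

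In both cases, apply Lemma~\ref{lem:ftpl}. The distribution $q_t$ is a deterministic function of $\ell_1,\dots,\ell_{t-1}$. So the bound for fixed sequences holds for the realized sequence, even though that sequence is chosen adaptively. Taking expectations completes the proof.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}[Performance Difference; see \citealp{xie2021,li2026}]\label{lem:pdl}
For Markov policies $\pi,\pi'$ and bounded $f$,
\[
J(\pi')-\EE_{s\sim d_0}f(s,\pi)=\frac1{1-\gamma}\Bigl(\EE_{s\sim d^{\pi'}}[f(s,\pi')-f(s,\pi)]+\EE_{d^{\pi'}}[\cT^\pi f-f]\Bigr).
\]
\end{lemma}

\begin{lemma}[Exponential Weights; {\citealp[Theorem~2.2]{cbl2006}}]\label{lem:hedge}
Let $x_1,\dots,x_K\in[0,1]^m$, and let $w_k(i)\propto\exp\bigl(\sqrt{8\log m/K}\sum_{j<k}x_j(i)\bigr)$. Then $\max_i\sum_kx_k(i)-\sum_k\langle w_k,x_k\rangle\le\sqrt{(K/2)\log m}$.
\end{lemma}

\begin{lemma}[Nonconvex Perturbed Leader; {\citealp[Theorem~1]{suggala2020}}]\label{lem:ftpl}
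Let $\Theta\subset\RR^d$ be compact with $\ell_\infty$-diameter $D$, and let $\ell_1,\dots,\ell_T$ be $L$-Lipschitz for the $\ell_1$ norm. Let $q_t$ be the law of a maximizer of $\sum_{j<t}\ell_j(\theta)+\langle\upsilon,\theta\rangle$, where $\upsilon$ has i.i.d.\ exponential coordinates with mean $L\sqrt{dT}$. Then
\[
\max_{\theta\in\Theta}\sum_{t=1}^T\ell_t(\theta)-\sum_{t=1}^T\EE_{\theta\sim q_t}\ell_t(\theta)=O\bigl(LDd^{3/2}\sqrt T\bigr).
\]
\end{lemma}

\begin{lemma}[Label Cover; \citealp{arora1998,raz1998}]\label{lem:lc}
For every $\zeta>0$ there is a finite alphabet $\Sigma$ for which the following problem is NP-hard. The input is a bipartite multigraph $(U,V,E)$ without isolated vertices, with a map $\sigma_e:\Sigma\to\Sigma$ for each edge. A labeling $\theta:U\cup V\to\Sigma$ satisfies $e=(u,v)$ if $\sigma_e(\theta(v))=\theta(u)$. The task is to distinguish inputs where some labeling satisfies every edge from inputs where no labeling satisfies more than a $\zeta$ fraction of the edges.
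\end{lemma}

\end{document}
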